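# Optimal Learning Curves for Rare Pattern Anomaly Detection with Conjunctions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rare pattern detectors flag points that exhibit patterns seldom seen in normal data. Their existing theory bounds the data needed to estimate pattern frequencies, but not the data needed to reach given false alarm and miss rates. We determine the latter for conjunctions of $k$ tests on $d$ features with $q$ values each, where $k$ and $q$ are fixed. The normal distribution is arbitrary, except that the patterns it avoids cover all but a $2^{-K}$ fraction of the space. Suppose that $K\le\sqrt d$, that $L\le K/2$ is large, and that $\alpha$ is small. Unless $q=k=2$, we prove that $\Theta(L^{k-1}\log d/\alpha)$ examples are necessary and sufficient for false alarm rate $\alpha$ and miss rate $2^{-L}$ on uniform anomalies. Flagging a point as soon as it exhibits one listed pattern is suboptimal: the best such detector needs $\Theta(L^k\log d/\alpha)$ examples. When $L$ is at most a small constant times $K$, a new polynomial-time detector attains the optimum, and the exceptional case $q=k=2$ needs only $\Theta(\log d/\alpha)$ examples.

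## 1 INTRODUCTION

An anomaly detector learns from mostly normal data to recognize points that were produced in some other way. Detectors such as Isolation Forest [11] often do this well with small training sets, even in high dimensions. To explain this, Siddiqui, Fern, Dietterich and Das [15] introduced Rare Pattern Anomaly Detection (RPAD). Their algorithm, RAREPATTERNDETECT, flags a point if it satisfies a pattern that is much less frequent in the data than under a reference distribution. They showed that for conjunctions of $k$ out of $d$ attributes, all frequencies can be estimated from a sample of size logarithmic in $d$. They also measured learning curves for several values of $k$, and compared scoring a point by its rarest pattern with averaging over patterns.

That theory does not predict the learning curves. Small errors in many frequencies can add up to a large false alarm rate, and RAREPATTERNDETECT turns out to need on the order of $d^k$ examples to prevent this. There is also no lower bound to compare it with. In this paper we ask how fast the error rates of the best possible detector can fall.

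Suppose the normal data avoid an unknown set of conjunctions, of any size, and that only a $2^{-K}$ fraction of the space avoids them all. We want false alarm rate $\alpha$ and miss rate $2^{-L}$. Fix $k$ and the number $q$ of values per feature, with $(q,k)\ne(2,2)$. For $K\le\sqrt d$, large $L\le K/2$ and small $\alpha$, we obtain the following.

| Detector | Sample complexity |
|---|---|
| RAREPATTERNDETECT on all conjunctions | $\Theta(d^k/\alpha)$ |
| Best detector that flags on a single pattern | $\Theta(L^k\log d/\alpha)$ |
| Best detector of any kind | $\Theta(L^{k-1}\log d/\alpha)$ |

Within this range, for $k\ge2$, the best miss rate achievable from $N$ examples is therefore
$$\exp\Big(-\Theta\big((\alpha N/\log d)^{1/(k-1)}\big)\Big).$$
The pattern length sets the shape of the curve, and the dimension only rescales it by a logarithm.

Prior work gives upper bounds. Valiant [16] learns $k$-CNF formulas from positive examples by eliminating violated clauses, which is RAREPATTERNDETECT at threshold zero. Minimum volume set estimation [14] gives bounds in terms of the VC-dimension of the acceptance regions, here of order $d^k$. Combining DNF sparsification [7, 12] with Occam's razor [3] yields $L^{O(k)}\log d/\alpha$, and the upper bound in the second row should be regarded as an instance of that argument. Gao et al. [6] allow a large loss in volume, as we do, in order to compete efficiently with Euclidean balls. An acceptance set can also be viewed as a list of labels. List learning has a general combinatorial characterization [13], which does not evaluate the complexity of the present problem. To our knowledge, the third row and the lower bound in the second row are new.

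This paper makes four contributions. First, we state a PAC criterion for RPAD in terms of error rates, together with our main theorem (Sections 2 and 3). Second, we give a polynomial-time detector that probes a point with a short adaptive sequence of rare patterns and counts the hits. It is optimal when $L/K$ is below a constant, and a slower detector covers every fixed ratio below one (Section 4). Third, we prove the lower bounds (Section 5). Fourth, we extend the upper bounds to other pattern spaces (Section 6).

## 2 RARE PATTERNS AND NORMAL REGIONS

Let $\mathcal X=\{0,\dots,q-1\}^d$ with $q\ge2$, and let the reference distribution $U$ be uniform. We call $U(S)$ the *volume* of $S$. A *test* has the form $x_j=v$. The pattern space $\mathcal H$ consists of all conjunctions of $k$ tests on distinct features, so $|\mathcal H|\le(qd)^k$. We identify a pattern with the set of points that satisfy it.

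A set $R\subseteq\mathcal H$ defines the *region*
$$c(R)=\{x: x\text{ satisfies no }h\in R\}.$$
Shorter conjunctions are unions of members of $\mathcal H$, so we may also use them to define regions.

Data are drawn from an unknown distribution $P$. As in [15], a pattern is *$\tau$-rare* if $P(h)\le\tau U(h)$, and a point is *$\tau$-common* if it satisfies no $\tau$-rare pattern. The $\tau$-common points form a region $c$. The *ideal RPAD detector* knows $P$ and flags exactly the points outside $c$. It flags a fraction $1-P(c)$ of the data and misses a fraction $U(c)$ of uniform anomalies. When $\tau=0$, we have $P(c)=1$.

We write $\log$ for the base-2 logarithm. Hidden constants may depend on $q$, $k$ and any other parameter declared to be fixed.

## 3 A PAC FRAMEWORK FOR ERROR RATES

A *detector* receives $N$ i.i.d. points from $P$ and, possibly using randomness, outputs a function $\phi:\mathcal X\to[0,1]$. A test point $x$ is passed with probability $\phi(x)$ and is flagged otherwise. The error rates are
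$$\mathrm{FA}=E_{x\sim P}[1-\phi(x)],\qquad \mathrm{MISS}=E_{x\sim U}[\phi(x)].$$
Very small miss rates matter because real anomalies need not be uniform. If $\mathrm{MISS}\le2^{-L}$, then anomalies from any distribution $Q\le2^{L/2}U$ are missed with probability at most $2^{-L/2}$.

A *single-pattern detector* outputs a set $R\subseteq\mathcal H$, chosen in any way, and flags exactly the points outside $c(R)$. Examples are RAREPATTERNDETECT and the thresholded MIN score of [15], applied to any subset of $\mathcal H$, even one selected from the data.

**Definition 1.** *$N^*$ is the least $N$ for which some detector has the following property. For every $P$ supported on a region of volume at most $2^{-K}$, with probability at least $1-\delta$, it achieves $\mathrm{FA}\le\alpha$ and $\mathrm{MISS}\le2^{-L}$. The number $N^{\rm single}$ is defined in the same way for single-pattern detectors.*

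The condition on $P$ says exactly that the ideal RPAD detector at $\tau=0$ has miss rate at most $2^{-K}$. Theorems 2 and 3 below also treat $\tau>0$.

**Theorem 1.** *Fix $q\ge2$, $k\ge1$, $\theta\in(0,1)$ and $\delta\in(0,1/2]$. There is a constant $C_0$ such that the following hold for all integers $L,K,d$ with $C_0\le L\le\theta K$ and $K\le d/C_0$, and all $0<\alpha\le1/C_0$.*

*(a) If $(q,k)\ne(2,2)$, then*
$$\Omega\Big(\frac{L^{k-1}}{\alpha}\log\frac dK\Big)\le N^*\le O\Big(\frac{L^{k-1}}{\alpha}\log\frac dL\Big).$$
*The upper bound is attained in polynomial time if $L\le K/(6kq^k\log q)$.*

*(b) If $(q,k)\ne(2,2)$, then*
$$\Omega\Big(\frac{L^{k}}{\alpha}\log\frac dK\Big)\le N^{\rm single}\le O\Big(\frac{L^{k}}{\alpha}\log\frac dL\Big).$$

*(c) If $q=k=2$ and $L\le K/48$, then $N^*=\Theta(\log d/\alpha)$, and this is attained in polynomial time.*

*(d) RAREPATTERNDETECT on $\mathcal H$, with its best threshold, needs $\Theta(d^k/\alpha)$ examples.*

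The two sides of (a) and (b) agree up to constants if $K\le\sqrt d$. They also agree for all permitted $K$ if $L=\Theta(K)$. Part (d) is consistent with [15], whose criterion does not bound the false alarm rate. Section 4 proves the upper bounds and Section 5 the lower bounds.

## 4 UPPER BOUNDS ON SAMPLE COMPLEXITY

### 4.1 THINNING THE RARE PATTERNS

A pattern is *open* under a partial assignment $\pi$ if $\pi$ contradicts none of its tests and leaves at least one of its features unassigned. Let $m(t)=k!(qt)^k$.

The following lemma adapts the sunflower argument of Erdős and Rado [4]. Part (i) follows its use in kernelization [5], and part (ii) its use in DNF sparsification [7].

**Lemma 1.** *Given $R\subseteq\mathcal H$ and an integer $t\ge1$, one can find in polynomial time a set $R'\subseteq R$ with $|R'|\le m(t)$ such that:*

*(i) if $\pi$ assigns fewer than $t$ features and $R$ has a pattern open under $\pi$, then so does $R'$;*

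*(ii) $U(c(R'))\le U(c(R))+O(e^{-t/(2q^k)})$.*

*Proof.* A *sunflower* is a family of distinct conjunctions that share a set of tests, the core, and whose remaining parts, the petals, use pairwise disjoint features.

We claim that any family of more than $j!(qs)^j$ conjunctions of length $j$ contains a sunflower with $s+1$ members. The case $j=0$ is vacuous. For $j\ge1$, take a maximal feature-disjoint subfamily. If it has more than $s$ members, it is the required sunflower. Otherwise every conjunction uses one of at most $js$ features. Some test then occurs in more than $(j-1)!(qs)^{j-1}$ conjunctions. Remove it from them, apply induction, and add it back to the core. This argument is a polynomial-time procedure.

While $|R|>m(t)$, let $s\ge t$ be the largest integer with $|R|>m(s)$. Find a sunflower $h_0,\dots,h_s$ and delete $h_0$. All its petals are nonempty, since its members are distinct and have equal length.

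If $h_0$ is open under $\pi$, then $\pi$ does not contradict the core. It also leaves one of the other $s$ petals untouched, and that pattern is open. This proves (i).

Conditioned on $h_0$, a uniform point satisfies the other petals independently, each with probability at least $q^{-k}$. The deletion therefore adds volume at most $e^{-s/q^k}$ to the region. Each value of $s$ is used at most $m(s+1)$ times, and summing over $s\ge t$ proves (ii). □

Let $n_h$ be the number of training points that satisfy $h$. We will use the following bounds for a Bernoulli variable $Z$ with mean $p$:
$$E[e^{Z}]\le e^{2p},\qquad E[e^{-Z}]\le e^{-p/2}.\tag{1}$$

**Lemma 2.** *Let $b\ge0$ and $m\ge1$. With probability at least $1-\delta$, every set $R$ of at most $m$ patterns, all with $n_h\le b$, satisfies*
$$\sum_{h\in R}P(h)\le\frac{2m}{N}\Big(b+1+\ln\Big(1+\frac{|\mathcal H|}{m\delta}\Big)\Big).$$

*Proof.* Put $B=|\mathcal H|/\delta$. By (1) and Markov's inequality, with probability at least $1-\delta$ we have $\sum_{h\in\mathcal H}e^{NP(h)/2-n_h}\le B$. If $|R|=r\ge1$, Jensen's inequality then gives
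$$\sum_{h\in R}\Big(\frac{NP(h)}2-b\Big)\le r\ln\frac Br\le r\ln\frac{e(B+m)}r\le m\ln\frac{e(B+m)}m.\qquad\square$$

For $t\ge L$ we have $|\mathcal H|/m(t)\le(d/L)^k$, which is the source of the factor $\log(d/L)$.

*Upper bounds in Theorem 1(b) and (d).* Let $\widehat R=\{h:n_h=0\}$. It contains all the patterns that define the true region, so $U(c(\widehat R))\le2^{-K}$. RAREPATTERNDETECT with a small enough threshold flags on exactly these patterns. Lemma 2 with $m=|\mathcal H|$ gives (d).

For (b), thin $\widehat R$ by Lemma 1, with $t=O(L)$ chosen so that $t\ge L$ and the added volume is at most $2^{-L-1}$. Since $K\ge L+1$, flagging on the thinned set gives $\mathrm{MISS}\le2^{-L}$. Lemma 2 gives $\mathrm{FA}=O(L^k\log(d/L)/N)$. □

### 4.2 A POLYNOMIAL-TIME DETECTOR

To save a factor of $L$, we let a normal point satisfy on the order of $L$ of the retained patterns. The difficulty is that a uniform point may also satisfy very few of them. For example, a handful of patterns might switch all the others on and off. The algorithm in Table 1 handles this by revealing the test point gradually. It flags the point if there are many hits, and also if the supply of open patterns runs out.

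**Table 1: RAREPATTERNPROBE Algorithm**

> **Input:** an integer $L$ and a count threshold $b$. Set $s=6q^kL$ and $t=ks$.
>
> 1. Draw the training set and let $\widehat R=\{h:n_h\le b\}$.
> 2. Thin $\widehat R$ to $R'$ by Lemma 1 with parameter $t$.
> 3. **Decision rule for $x$:** Start with no features revealed, and repeat $s$ times:
>    - If no pattern in $R'$ is open under the revealed values, flag $x$ and stop.
>    - Otherwise take the first open pattern, reveal its features, and record a *hit* if $x$ satisfies it.
>
>    Flag $x$ if there were at least $3L$ hits. Otherwise pass it.

**Theorem 2.** *Let $6kq^kL\log q\le K\le d$. Let $c=c(R^*)$ have volume at most $2^{-K}$, suppose $P(h)\le\tau$ for all $h\in R^*$, and put $\rho=1-P(c)$. Set $b=0$ if $\tau=0$, and $b=2\tau N+\ln(2|\mathcal H|/\delta)$ otherwise. Then RAREPATTERNPROBE always has $\mathrm{MISS}\le2^{-L}$, and with probability at least $1-\delta$,*
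$$\mathrm{FA}\le\rho+O\Big(\frac{L^{k-1}}N\Big(b+\log\frac d{L\delta}\Big)\Big).$$

*Proof.* Let $x$ be uniform. If the procedure stops early, count all remaining rounds as hits. Given the previous rounds, the unrevealed features are uniform, so each round is a hit with probability at least $q^{-k}$. The number $Y$ of hits satisfies
$$E[2^{-Y}]\le(1-q^{-k}/2)^s\le e^{-3L}.$$
Hence $\mathrm{MISS}\le\Pr(Y<3L)\le(2/e)^{3L}\le2^{-L}$.

We turn to false alarms. If $\tau=0$, then $R^*\subseteq\widehat R$ almost surely. Otherwise this holds with probability at least $1-\delta/2$, by (1) and a union bound. Assume that it holds.

The key observation is that the procedure never stops early on a point $x\in c$. At the start of a round, the revealed assignment $\pi$ has fewer than $t$ features. Its extensions have volume greater than $q^{-t}\ge2^{-K}$, so one of them lies outside $c$ and satisfies some $h\in R^*$. Thus $\pi$ does not contradict $h$. Nor does $\pi$ assign all the features of $h$, since then $x$ would satisfy $h$. So $h$ is open, and by Lemma 1(i) some pattern in $R'$ is open.

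A probed pattern is never open again. A flagged point of $c$ must therefore satisfy at least $3L$ distinct patterns of $R'$. By Markov's inequality,
$$\mathrm{FA}\le\rho+\frac1{3L}\sum_{h\in R'}P(h).$$
Apply Lemma 2 with $m=m(t)=O(L^k)$ and confidence parameter $\delta/2$. □

Taking $\tau=0$ proves the polynomial-time statement in Theorem 1(a).

### 4.3 APPROACHING THE IDEAL MISS RATE

Theorem 2 reaches a constant fraction of the ideal exponent $K$. To reach any fraction below one, we use weighted majority [10] with a very unbalanced voting threshold, in the spirit of [8], followed by an online-to-batch conversion [9]. This detector is not computationally efficient. The next lemma holds on any probability space $(\mathcal X,U)$.

**Lemma 3.** *Let $\mathcal C$ be a finite family of sets of volume at most $u>0$, and suppose $\eta=\sqrt{u/\beta}\le e^{-2}$. There is a detector that always has $\mathrm{MISS}\le\beta$ and has the following property. For every $P$ and $c\in\mathcal C$, with $\rho=1-P(c)$, with probability at least $1-\delta$,*
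$$\mathrm{FA}\le(1+4\eta)\rho+\frac4N\Big(\frac{\ln|\mathcal C|}{\ln(1/\eta)}+\ln\frac2\delta\Big).$$

*Proof.* Give each set weight one, and read the training points in order. Before reading $x_i$, let $A_i$ consist of the points $x$ such that the sets containing $x$ carry more than an $\eta^2$ fraction of the weight. Markov's inequality gives $U(A_i)\le u/\eta^2=\beta$. If $x_i\notin A_i$, multiply the weight of every set containing $x_i$ by $1/\eta$. Finally, output $\phi=\frac1N\sum_i\mathbf 1_{A_i}$.

Each update multiplies the total weight by at most $1+\eta$. If $G$ updates occur at points of $c$ and $B$ at other points, then $\eta^{-G}\le|\mathcal C|(1+\eta)^{G+B}$. Since $\ln(1/\eta)-\eta\ge\frac12\ln(1/\eta)\ge1$, we obtain
$$G\le\frac{2\ln|\mathcal C|}{\ln(1/\eta)}+\eta B.$$
By (1), $B\le2\rho N+\ln(2/\delta)$ except with probability $\delta/2$.

Let $p_i=P(c\setminus A_i)$. Applying (1) conditionally at each step gives $E[\exp(\frac12\sum_ip_i-G)]\le1$. So $\sum_ip_i\le2G+2\ln(2/\delta)$ except with probability $\delta/2$. Combine these bounds with $\mathrm{FA}\le\rho+\frac1N\sum_ip_i$. □

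**Theorem 3.** *Fix $\theta\in(0,1)$. Let $L$ be sufficiently large, with $L\le\theta K$ and $K\le d/2$. There is a detector that always has $\mathrm{MISS}\le2^{-L}$ and has the following property. For every $P$ and every region $c$ of volume at most $2^{-K}$, with $\rho=1-P(c)$, with probability at least $1-\delta$,*
$$\mathrm{FA}\le(1+2^{-\Omega(L)})\rho+O\Big(\frac{L^{k-1}\log(d/L)+\log(1/\delta)}N\Big).$$

*Proof.* Choose $t=O(L)$, with $t\ge L$, so that the error in Lemma 1(ii) is at most $2^{-L/\theta}$. Let $\mathcal C$ consist of the regions that are defined by at most $m=m(t)$ patterns and have volume at most $u=2^{1-L/\theta}$. By Lemma 1, $c$ is contained in a member of $\mathcal C$. Also,
$$\ln|\mathcal C|\le\ln\binom{|\mathcal H|+m}{m}=O\big(L^k\log(d/L)\big).$$
Apply Lemma 3 with $\beta=2^{-L}$, for which $\ln(1/\eta)=\Theta(L)$. □

Taking $\rho=0$ proves the upper bound in Theorem 1(a). More generally, the theorem nearly matches the false alarm rate of the ideal RPAD detector at any threshold where that detector has miss rate at most $2^{-K}$.

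### 4.4 PAIRS OF BINARY FEATURES

*Upper bound in Theorem 1(c).* Let $c$ be the true region. Take a maximal feature-disjoint family of patterns with $n_h=0$, and let $T$ be the set of their features. We claim that $|T|\ge K$. This is clear if $|T|\ge d-1$. Otherwise, by maximality, every pair of features outside $T$ takes all four values in the sample.

We use the majority argument of Baker and Pixley [1]. If the coordinatewise majority of three points satisfies two tests, then one of the three points satisfies both. Hence $c$ is closed under majority.

It follows that every assignment to a set $J$ of features outside $T$ extends to a point of $c$. For $|J|\le2$ a sample point does so. For $|J|\ge3$, choose three elements of $J$, extend the assignment by induction with each one omitted, and take the majority of the three extensions. Thus $U(c)\ge2^{-|T|}$, which proves the claim.

The family therefore has at least $K/2\ge24L$ members. Run step 3 of Table 1 with $R'$ equal to $s=24L$ of them. It never stops early, and the miss bound is unchanged. Lemma 2 gives $\mathrm{FA}\le\sum_{h\in R'}P(h)/(3L)=O(\log d/N)$. □

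## 5 LOWER BOUNDS ON SAMPLE COMPLEXITY

It suffices to treat $\delta=1/2$. The idea is to spend $O(L)$ features on an *address* that selects one of $\Omega(L^{k-1})$ unrelated learning problems. Recognizing valid addresses does not reduce the miss rate to $2^{-L}$, so the detector must solve most of these problems.

### 5.1 ADDRESSES

Assume $(q,k)\ne(2,2)$, and let $M\ge1$ be an integer. We use $k-1$ blocks of features. Each block has $M$ codewords, $M$ *selector* tests, and some forbidden conjunctions of length at most $k$.

- If $q\ge3$, a block has $M$ features. Codeword $j$ is $0^{j-1}\,1\,2^{M-j}$, and selector $j$ tests whether feature $j$ equals 1. We forbid values above 2, a first value of 2, a last value of 0, and a 0 immediately followed by a 2.
- If $q=2$ and $k\ge3$, a block has features $u_1,\dots,u_M,z_1,\dots,z_M$. Codeword $j$ has $u_i=1$ exactly for $i\le j$, and $z_i=1$ exactly for $i=j$. Selector $j$ is $z_j=1$. We forbid $u_1=0$, $(u_M,z_M)=(1,0)$, and $(u_i,u_{i+1},z_i)=(1,0,0)$ for $i<M$.

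In both cases, codeword $j$ avoids the forbidden conjunctions and satisfies only selector $j$. Moreover, every assignment that avoids them satisfies some selector. In the first case, a string without a 1 would have to step from 0 to 2. In the second, consider the largest $i$ with $u_i=1$.

An address is a tuple $a\in\{1,\dots,M\}^{k-1}$, and $\sigma_a$ is the concatenation of its codewords. For $k=1$ there is a single empty address. There are $A\le2kM$ address features. Our choices of $M$ will give $A\le L\le d/2$. We call the remaining features the *payload*, and write points as $(\sigma,y)$.

Suppose each address $a$ is given a set $Z_a$ of at least $K$ payload features. For every $a$, every $l\in Z_a$ and every $v\ne0$, also forbid the conjunction of the $k-1$ selectors of $a$ with the test $y_l=v$. Call the resulting region $c_Z$. Every permitted setting of the address features forces at least $K$ payload features to be zero. Hence
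$$U(c_Z)\le2^{-K},\qquad(\sigma_a,y)\in c_Z\ \text{ whenever $y$ vanishes on $Z_a$}.\tag{2}$$
Fix a point $x_0$ with a valid address and zero payload. It belongs to every $c_Z$.

### 5.2 ARBITRARY DETECTORS

*Lower bound in Theorem 1(a).* Take
$$M=\Big\lfloor\frac{L-4}{2k\log q}\Big\rfloor,\qquad J=\Big\lfloor\log_q\frac d{4K}\Big\rfloor,\qquad n=JM^{k-1}.$$
Then $q^A\le2^{L-4}$. The number of common zeros of $J$ independent uniform payloads is binomial with mean at least $2K$. By Chebyshev's inequality it is at least $K$ with probability at least $1/2$.

Independently for each address $a$, draw $J$ uniform payloads conditioned on this event. Let $Z_a$ be their common zeros, and attach $\sigma_a$ to each of them. This gives points $x_1,\dots,x_n\in c_Z$. Let $P$ be the law of $x_I$, where $I=0$ with probability $1-4\alpha$ and otherwise $I$ is uniform on $\{1,\dots,n\}$.

Consider a detector that meets Definition 1. We may assume that it always has $\mathrm{MISS}\le2^{-L}$, by replacing any other output with zero. When it succeeds, $\frac1n\sum_i\phi(x_i)\ge3/4$. Averaging over $P$ and the sample gives
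$$\frac1n\sum_{i=1}^nE[\phi(x_i)]\ge\frac38.\tag{3}$$

Fix $i\ge1$, with address $a$. Index $i$ is drawn with probability at most $4\alpha N/n$. To bound the contribution of the event that it is not drawn, remove the conditioning on the payloads of $a$. This costs a factor of at most 2. On that event, the payload of $x_i$ is now uniform and independent of $\phi$. The average of $\phi(\sigma_a,y)$ over uniform $y$ is at most $q^A2^{-L}$. Therefore
$$E[\phi(x_i)]\le\frac{4\alpha N}n+2q^A2^{-L}\le\frac{4\alpha N}n+\frac18.$$
Together with (3), this gives $N\ge n/(16\alpha)=\Omega(L^{k-1}\log(d/K)/\alpha)$. □

*Lower bound in Theorem 1(c).* Draw $n=\lfloor\log(d/2)\rfloor$ independent uniform points, and let $x_0=0$. The matrix with these $n$ points as rows has at most $d/2$ distinct columns. Require features with identical columns to be equal. This defines a region of volume at most $2^{-d/2}$ that contains $x_0,\dots,x_n$. The preceding argument, with $A=0$ and no conditioning, gives $N\ge n/(16\alpha)$. □

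### 5.3 SINGLE-PATTERN DETECTORS

We now hide each $Z_a$ among features that are only rarely nonzero. A counting detector need not tell these features apart, but a single-pattern detector must.

*Lower bound in Theorem 1(b).* Put $g=4k$, and define
$$\varepsilon=\min\{q^{-k},\,1-e^{-1/(4q\log q)}\},\qquad\lambda=\frac{4k\alpha}{\varepsilon},\qquad\ell=\Big\lceil\frac L{2\log q}\Big\rceil.$$
We have $\lambda\le1$ for large $C_0$. Let $M$ be the largest multiple of $g$ that is at most $L/(4k\log q)$, so that $q^A\le2^{L/2}$.

*The distribution.* Choose $g$ disjoint groups of $\lfloor d/(2g)\rfloor$ payload features, numbered from 0. Let $G_a$ be the group numbered $a_1+\dots+a_{k-1}$ modulo $g$. Independently for each $a$, let $Z_a$ be a uniform $K$-subset of $G_a$.

The distribution $P_a$ has address $\sigma_a$ and independent payload features. Those in $Z_a$ are zero. Those in $G_a\setminus Z_a$ are drawn uniformly with probability $1/L$ and are otherwise zero. Those outside $G_a$ are uniform. Let $P$ return $x_0$ with probability $1-\lambda$, and otherwise draw from $P_a$ for a uniform $a$. By (2), $P(c_Z)=1$.

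*What a successful detector must find.* Let $R$ be the output. Call $h\in R$ *active at $a$* if $\sigma_a$ satisfies all its address tests. Let $T_a$ be the set of features of $G_a$ tested by active patterns. Say that the detector *locates $a$* if $|T_a|\ge\ell$ and more than half of the first $\ell$ elements of $T_a$ lie in $Z_a$. We show that a successful output locates at least half of the addresses.

Let $e_a$ be the probability that a point from $P_a$ is flagged. Call $a$ *clean* if $e_a<\varepsilon$. The average of $e_a$ is at most $\alpha/\lambda$, so at most a $1/(4k)$ fraction of addresses are not clean.

A *line* is the set of $M$ addresses obtained by varying one coordinate. Call $a$ *regular* if it is clean and each of its $k-1$ lines is at least half clean. The fraction of addresses that are not regular is at most $(1+2(k-1))/(4k)\le1/2$.

Let $a$ be regular, and let $h$ be active at $a$. It has a payload test, since $e_a<1$. Suppose it has two or more. Then it has at most $k-2$ address tests, so it ignores some block and is active on a whole line through $a$. Each group occurs equally often on this line, and $h$ touches at most $k$ groups. For at least three quarters of the addresses $a'$ on the line, all payload features of $h$ are therefore uniform under $P_{a'}$. These addresses have $e_{a'}\ge q^{-k}$, contradicting regularity.

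So every active pattern has exactly one payload test. Its feature lies in $G_a$, since otherwise $e_a\ge1/q$. The passed points with address $\sigma_a$ thus form a nonempty product set, of volume at least $q^{-A-|T_a|}$. As $\mathrm{MISS}\le2^{-L}$, we get $|T_a|\ge\ell$.

Under $P_a$, each feature of $T_a\setminus Z_a$ independently triggers a flag with probability at least $1/(qL)$. If there were $\ell/2$ or more such features, then $e_a\ge1-e^{-\ell/(2qL)}\ge\varepsilon$. Hence the detector locates every regular address. Since it succeeds with probability at least $1/2$, some address $a$ satisfies
$$\Pr(\text{the detector locates }a)\ge1/4.\tag{4}$$

*What the sample reveals.* Label each training point by its mixture component. Let $N_a$ be the number drawn from $P_a$, and let $V_a\subseteq G_a$ consist of the features that are zero in all of them. All $K$-subsets of $V_a$ have the same likelihood of being $Z_a$, and all other sets have likelihood zero. So, given the labeled sample and the detector's randomness, $Z_a$ is a uniform $K$-subset of $V_a$. By Markov's inequality, the conditional probability of locating $a$ is at most $2K/|V_a|$.

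Suppose that $E[N_a]=\lambda N/M^{k-1}\le(L/64)\ln(d/K)$. With probability at least $15/16$ we have $N_a\le(L/4)\ln(d/K)$. Given such a value, each feature of $G_a\setminus Z_a$ independently lies in $V_a$ with probability at least
$$(1-1/L)^{N_a}\ge e^{-2N_a/L}\ge\sqrt{K/d}.$$
For large $C_0$, the expected number of these features is at least $\sqrt{dK}/(4g)\ge64K$. By Chebyshev's inequality, $|V_a|\ge32K$ with conditional probability at least $15/16$.

The probability of locating $a$ is then at most $3/16$, contradicting (4). Therefore
$$N>\frac{M^{k-1}L\ln(d/K)}{64\lambda}=\Omega\Big(\frac{L^k}{\alpha}\log\frac dK\Big).\qquad\square$$

*Lower bound in Theorem 1(d).* Let $P$ return the zero vector with probability $1-4\alpha$. Otherwise let it return the indicator vector of a uniform $k$-subset of the last $d-K$ features. The first $K$ features are always zero, so $P$ is admissible.

Each of the $n=\binom{d-K}k$ indicator vectors satisfies a pattern that no other point in the support satisfies. At any threshold, RAREPATTERNDETECT flags that vector unless it has been drawn. Success requires drawing at least $3n/4$ of them, so $4\alpha N\ge3n/8$. □

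This completes the proof of Theorem 1.

## 6 APPLICATION TO OTHER PATTERN SPACES

### 6.1 PATTERNS ON FEW DISCRETE FEATURES

Consider any pattern space on $\mathcal X$ in which each pattern depends on at most $k$ features. This includes the space REC($k$) of rectangles with at most $k$ threshold tests, used in the experiments of [15], once the features are discretized. It also includes halfspaces, stripes, ellipsoids and shells that involve at most $k$ discretized features.

A $\tau$-rare pattern in such a space is a union of members of $\mathcal H$, each of probability at most $\tau$. Theorems 2 and 3 therefore apply to its set of $\tau$-common points whenever that set has volume at most $2^{-K}$. On binary features, REC($k$) defines the same regions as $\mathcal H$, so the lower bounds apply as well.

### 6.2 THRESHOLDS ON REAL FEATURES

On $[0,1]^d$ with uniform $U$, the points that avoid a set of one-sided threshold tests form a box. No discretization is needed in this case. Although boxes have VC-dimension $2d$, those of exponentially small volume can be handled with a sample size independent of $d$.

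**Corollary 1.** *Fix $\kappa>0$ and $\theta\in(0,1)$. Let $d$ be sufficiently large and let $K\ge\kappa d$ be an integer. For distributions supported on a box of volume at most $2^{-K}$, a detector with $O(\log(2/\delta)/\alpha)$ examples achieves $\mathrm{FA}\le\alpha$ and $\mathrm{MISS}\le2^{-\theta K}$ with probability at least $1-\delta$.*

*Proof.* Enlarge the box to have volume exactly $2^{-K}$. Side $j$ has length in $(2^{-e_j-1},2^{-e_j}]$ for an integer $e_j\ge0$, and $\sum_je_j\le K$. Round its endpoints outward to multiples of $2^{-e_j-r}$. This multiplies its length by at most $1+2^{2-r}$.

For a large enough constant $r$, the rounded box has volume at most $u=2^{-(1+\theta)K/2}$. There are at most $2^{K+d}$ sequences $(e_j)$, and at most $2^{2K+2(r+1)d}$ rounded boxes for each. Lemma 3 applies with $\beta=2^{-\theta K}$, $\ln|\mathcal C|=O(K)$ and $\ln(1/\eta)=\Theta(K)$. □

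## 7 SUMMARY

We studied how much data rare pattern detection needs in order to reach given error rates. For conjunctions of fixed length $k$ over a fixed alphabet, and $K\le\sqrt d$, the answer in the range of Theorem 1 is $\Theta(L^{k-1}\log d/\alpha)$, except for pairs of binary features. In the same cases, flagging on a single pattern costs an additional factor of $\Theta(L)$, however the patterns are selected. Counting hits along an adaptive sequence of probes removes this factor in polynomial time when $L/K$ is small.

These are worst-case results for an optimal detector, and they do not analyze the Isolation Forest score itself. Their constants grow rapidly with $k$. We leave open whether polynomial time suffices at the optimal sample size when $L/K$ is close to one, and what the sample complexity of binary pairs is in that range.
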